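# On the Maximal Order of Linear Drift and Diffusion Regressions for Stochastic SINDy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic SINDy estimates the coefficients of a stochastic differential equation by solving linear equations whose entries are time averages over short windows of data. Wanner and Mezić raised the order of its bias in the sampling period $\Delta t$ from one to two. We study how far such improvements can go. The entries may be arbitrary measurable functions of $\Delta t$ and of $k+1$ consecutive samples. We ask only that the averaged matrix and its inverse stay bounded, and that second moments grow at most polynomially in $1/\Delta t$. If the diffusion is unknown, the dictionary contains the affine functions, and the dimension is at least $4k+2$, then no such regression has order above $2k$. This holds on every neighborhood of the standard Ornstein–Uhlenbeck process. Order $2k$ is attained, for drift and diffusion together, on smooth ergodic systems with finite moments. For $k=1$ dimension three suffices, so from that dimension on the trapezoidal drift estimate has the best order among these two-point regressions. If the diffusion is known, order $2k+1$ is attainable, but in dimension at least $8k+2$ no order above $4k$ is.

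## 1. Introduction

Much of the appeal of Sparse Identification of Nonlinear Dynamics (SINDy) [4] comes from its linearity. The dynamics are expanded in a dictionary, and the unknown coefficients satisfy linear equations that can be passed to a sparse solver. The method was extended to stochastic differential equations (SDEs) in [3], and Stochastic Force Inference [9] has a similar structure. The basic versions of both have a bias of order $\Delta t$, which a longer trajectory does not remove.

Wanner and Mezić [18] reduced the bias to $O(\Delta t^2)$. For the drift, their forward difference method uses three consecutive samples and their trapezoidal method uses two. They also proposed general linear multistep formulas with instrumental variables. Trapezoidal approximations for linear SDEs go back to Bergstrom [2], and higher order differences were studied by Stanton [16] and by Fan and Zhang [8]. Instrumental variables have recently been combined with the weak form in [15].

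For linear multistep formulas the limit is classical: a $k$-step formula has order at most $2k$ (Dahlquist [6]; see Keller and Du [11] for dynamics discovery). That argument counts the coefficients of the formula. A regression has much more freedom. It can evaluate the dictionary and its derivatives between the samples, use nonlinear functions of the increments, and exploit identities that hold only in the stationary state. This freedom does raise the order in some cases. For a scalar linear SDE, two samples already allow every order (Section 7).

Estimators that are nonlinear in the coefficients, or computed in several stages, also reach every order [12, 17]. Nguyen [13] has recently computed the leading bias for one such family. We know of no earlier lower bound that covers all linear regressions on a given window.

In this paper we prove such a bound. If the diffusion is unknown, the dictionary contains the affine functions, and $d\ge 4k+2$, then no stable regression on $k+1$ consecutive samples has order above $2k$. The obstruction is not aliasing, since the systems we use are identified by pairs of samples. Along a suitable complex family of parameters, the density of a window is an exponential family whose sufficient statistic is a matrix of rank at most $k$. A differential operator built from minors then reduces the problem to Padé approximation of the logarithm. Operators of this kind are familiar from Cayley's identity [5], and the role of Legendre polynomials in the Padé table of the logarithm is classical [1]. Our contribution is the reduction and the resulting barrier.

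Section 2 defines the regressions and Section 3 the test systems. Section 4 proves the barrier, and Section 5 gives methods that attain it. Sections 6 and 7 show what changes when the diffusion is known or the dimension is one. Two analytic lemmas are proved in the appendix.

## 2. SINDy for Stochastic Systems

### 2.1. Setting

Let $X_t\in\mathbb R^d$ be a stationary solution of

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad \Sigma=\tfrac12\sigma\sigma^T,$$

with generator $L=\mu\cdot\nabla+\sum_{i,j}\Sigma^{i,j}\partial_i\partial_j$. The dictionary $\theta$ is a row vector of linearly independent real functions, and

$$\mu^i=\theta\alpha^i,\qquad \Sigma^{i,j}=\theta\beta^{i,j}.$$

We write $h=\Delta t$, $t_j=jh$, $T=Nh$ and $\langle\theta,\theta\rangle=\mathbb E\,\theta^*(X_0)\theta(X_0)$. The vector $\gamma$ lists the coefficients being estimated. It may be $\alpha$, $\beta$, or $(\alpha,\beta)$.

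### 2.2. Regressions on a Window

**Definition 2.1.** A *$k$-step regression* is a family of Borel functions $U_h,V_h$ on $(\mathbb R^d)^{k+1}$, whose values are real square matrices and real vectors of the size of $\gamma$. Its estimate $\tilde\gamma$ solves

$$\Big(\frac1N\sum_{j=0}^{N-1}U_h(X_{t_j},\dots,X_{t_{j+k}})\Big)\tilde\gamma=\frac1N\sum_{j=0}^{N-1}V_h(X_{t_j},\dots,X_{t_{j+k}}).\tag{2.1}$$

Its mean matrix, residual and bias are

$$M_h=\mathbb E\,U_h,\qquad r_h=\mathbb E\,V_h-M_h\gamma,\qquad err_h=M_h^{-1}r_h .$$

If the sampled process is ergodic and $M_h$ is invertible, then $\tilde\gamma-\gamma\to err_h$ almost surely as $T\to\infty$. We set $|err_h|=\infty$ when $M_h$ is singular.

**Definition 2.2.** A regression is *stable* at an SDE if, as $h\to0$,

$$\|M_h\|+\|M_h^{-1}\|=O(1),\qquad \mathbb E\big(\|U_h\|^2+|V_h|^2\big)=O(h^{-q})\ \text{ for some } q.$$

It has *order $p$* on a class of SDEs if it is stable and $err_h=O(h^p)$ at each member. The constants may depend on the member.

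All multistep drift equations of [18], and its forward difference diffusion equations, have the form (2.1). Under the usual moment assumptions they satisfy $M_h\to\langle\theta,\theta\rangle$ after normalization, and one can take $q=1$. The definition also admits arbitrary instruments, weights and Stratonovich corrections computed within the window.

It does not admit equations that are nonlinear in a previous estimate, such as the drift-subtracted and trapezoidal diffusion equations of [18]. Our results concern the solution of (2.1) before any thresholding.

## 3. A Family of Test Systems

### 3.1. Ornstein–Uhlenbeck Processes

Let $d\ge 2n$ and $0<\eta\le\frac12$. Identify the first $2n$ coordinates with $\mathbb C^n$. For $A\in\mathbb C^{n\times n}$ with $\|A+I\|\le\eta$, give these coordinates the drift and diffusion

$$\mu(x)=Ax,\qquad \Sigma=-\tfrac14(A+A^*),\tag{3.1}$$

where complex matrices are viewed as real linear maps. The remaining coordinates are independent copies of $dX=-X\,dt+dW$. Call this class $\mathcal O_n(\eta)$.

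Its center, $A=-I$, is the standard Ornstein–Uhlenbeck process. Every member has stationary law $N(0,\frac12I)$ and satisfies $\frac14I\le\Sigma\le\frac34I$.

In all lower bounds we assume that **the span of the dictionary contains the coordinate functions if $\alpha$ is estimated, and the constants if $\beta$ is estimated.** Then $\gamma$ is a real-affine function of $A$.

The law of the last $d-2n$ coordinates does not depend on $A$. Averaging $U_h$ and $V_h$ over them preserves $M_h$ and $r_h$ and does not increase second moments. We may therefore treat $U_h$ and $V_h$ as functions of $x=(x_0,\dots,x_k)\in(\mathbb C^n)^{k+1}$.

### 3.2. Complex Parameters

For $A$ and $B$ near $-I$, put $G=I-e^{hA}e^{hB}$ and

$$f_{A,B}(x)=\frac{\exp\Big(-|x_0|^2-\sum_{l=1}^k(x_l^*-x_{l-1}^*e^{hB})\,G^{-1}(x_l-e^{hA}x_{l-1})\Big)}{\pi^{n(k+1)}(\det G)^k}.\tag{3.2}$$

When $B=A^*$, this is the density of $(X_0,X_h,\dots,X_{kh})$ under (3.1). We will let $A$ and $B$ vary independently. Write $f_0=f_{-I,-I}$ and $z=e^{-h}$.

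**Lemma 3.1.** There are $\varepsilon_0,C>0$, depending only on $n$ and $k$, with the following property. For $0<h\le1$ and $\varphi\in L^2(f_0\,dx)$, the integral $\int\varphi f_{A,B}\,dx$ is holomorphic on $\{\|A+I\|,\|B+I\|<\varepsilon_0\}$. It is bounded there by $C\|\varphi\|_{L^2(f_0dx)}$ and may be differentiated under the integral sign.

The proof is in Appendix A.1.

## 4. The Order Barrier

**Theorem 4.1.** Let $k\ge1$, $d\ge4k+2$ and $0<\eta\le\frac12$, with the dictionary as in Section 3.1. Consider a $k$-step regression for $\alpha$, $\beta$ or $(\alpha,\beta)$ that is stable at each member of $\mathcal O=\mathcal O_{2k+1}(\eta)$.

(a) For every $p>2k$, there is a member of $\mathcal O$ whose bias is not $O(h^p)$.

(b) If $\sup_{\mathcal O}\|M_h\|=O(1)$, then there is $c>0$ such that, for all small $h$,

$$\sup_{\mathcal O}|err_h|\ge\frac{c\,h^{2k}}{\log^{2k+1}(1/h)}.$$

The regression may be designed with full knowledge of the class $\mathcal O$. On this class $A=h^{-1}\log\mathbb E(X_hX_0^*)$ for small $h$, in the complex coordinates. A nonlinear estimate from pairs of samples therefore has no limiting bias, and the barrier is due to the linear form of (2.1).

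### 4.1. An Identity for Matrices of Low Rank

Fix an integer $\rho\ge1$, let $n=2\rho+1$, and let $s_0<s_1$. For $Q\in\mathbb C^{n\times n}$ near zero, define

$$F(Q)=\frac1h\int_{s_0}^{s_1}Q(I+sQ)^{-1}ds,\qquad\text{so that}\qquad e^{hF(Q)}=(I+s_1Q)(I+s_0Q)^{-1}.\tag{4.1}$$

Let $\ell(s)=\sum_{i=0}^\rho\ell_is^i$ be the monic Legendre polynomial of degree $\rho$ on $[s_0,s_1]$. It is orthogonal to polynomials of lower degree, its zeros lie in the interval, and

$$\int_{s_0}^{s_1}s^\rho\ell(s)\,ds=\frac{(\rho!)^4}{(2\rho)!\,(2\rho+1)!}(s_1-s_0)^{2\rho+1}.\tag{4.2}$$

Let $e_j(Z)$ be the sum of the principal $j\times j$ minors of $Z$, and put $E_j=(n-j)!\,e_j$. Define a polynomial $w$ and a differential functional $\mathcal D$ of order $n$ by

$$w=\sum_{i=0}^\rho\ell_iE_{\rho+1+i},\qquad \mathcal Dg=w(\partial/\partial Q)\,g\big|_{Q=0}.$$

Write $Z\cdot Q=\sum_{a,b}Z_{ab}Q_{ab}$.

**Lemma 4.2.** If $Z\in\mathbb C^{n\times n}$ has rank at most $\rho$, then

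$$\mathcal D\big[e^{Z\cdot Q}\big]=0,\qquad \mathcal D\big[F(Q)e^{Z\cdot Q}\big]=\kappa I,\qquad \kappa=\frac{(\rho!)^4}{(2\rho+1)!}\,\frac{(s_1-s_0)^{2\rho+1}}{h}.$$

The right-hand sides do not depend on $Z$. This is what allows us to treat arbitrary functions of the window.

*Proof.* The first expression equals $w(Z)$. It vanishes because $w$ is a combination of minors of size greater than $\rho$.

Let $\partial$ be the matrix of operators $\partial_{ab}=\partial/\partial Z_{ab}$, and let $\partial^m$ be its $m$th matrix power. Since $Q_{ab}e^{Z\cdot Q}=\partial_{ab}e^{Z\cdot Q}$, the second expression equals $(F(\partial)w)(Z)$.

Put $\chi=\det(tI+Z)$ and $Y=(tI+Z)^{-1}$. Then $\partial_{ab}\chi=\chi Y_{ba}$ and $\partial_{ab}Y_{ij}=-Y_{ia}Y_{bj}$. Hence

$$\sum_c\partial_{ac}\partial_{cb}\chi=\chi\big((Y^2)_{ba}-Y_{ba}\operatorname{tr}Y\big)=-\frac{d}{dt}\,\partial_{ab}\chi .$$

This is an identity of polynomials. Iterating it gives $\partial^m\chi=(-d/dt)^{m-1}\partial\chi$. Since $E_j=(d/dt)^{n-j}\chi|_{t=0}$, we obtain

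$$\partial^mE_j=(-1)^{m-1}\partial E_{j-m+1}\qquad(1\le m\le j).$$

For $m>j$ the left side is zero.

Now $F(Q)=h^{-1}\sum_{m\ge1}Q^m\int_{s_0}^{s_1}(-s)^{m-1}ds$. The signs cancel, and with $\nu=j-m$ we get

$$F(\partial)E_j=\frac1h\sum_{\nu=0}^{j-1}\Big(\int_{s_0}^{s_1}s^{j-1-\nu}ds\Big)\partial E_{\nu+1}.$$

The entries of $\partial E_{\nu+1}$ are combinations of minors of size $\nu$, so they vanish at $Z$ when $\nu>\rho$. Taking $j=\rho+1+i$ and summing with weights $\ell_i$ gives

$$(F(\partial)w)(Z)=\frac1h\sum_{\nu=0}^{\rho}\Big(\int_{s_0}^{s_1}s^{\rho-\nu}\ell(s)\,ds\Big)(\partial E_{\nu+1})(Z).$$

By orthogonality only $\nu=0$ contributes. Finally $\partial E_1=(2\rho)!\,I$, and (4.2) gives $\kappa$. ∎

### 4.2. Proof of the Barrier

Lemma 4.2 will give a lower bound on the derivatives of $r_h$ with respect to the parameters. The next lemma, proved in Appendix A.2, relates these derivatives to the values of $r_h$.

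**Lemma 4.3.** Let $p,q,s>0$ and let $j\ge0$ be an integer. For small $h$, let $g_h$ be holomorphic near the closed unit disc, with $|g_h|\le h^{-q}$ on the disc.

(a) If $g_h(t)=O(h^p)$ for each $t\in[-1,1]$, then $g_h^{(j)}(0)=O(h^{p'})$ for every $p'<p$.

(b) If $|g_h|\le\epsilon_h$ on $[-1,1]$ and $\epsilon_h\ge h^s$, then $g_h^{(j)}(0)=O\big(\epsilon_h\log^j(1/h)\big)$.

*Proof of Theorem 4.1.* Take $\rho=k$ and $n=2k+1$.

*Step 1: extension of the residual.* Use coordinates $(H,K)$ defined by

$$A=-I+H+iK,\qquad B=-I+H-iK.$$

Expand $H$ and $K$ in a real basis of the Hermitian matrices. The points with real coordinates are exactly those with $B=A^*$, and near the origin they are members of $\mathcal O$.

The coefficient vector extends as $\gamma=\gamma_0+S(H)+S'(K)$, where $S$ and $S'$ are complex-linear and take real values on Hermitian matrices. The vector $S(I)$ represents the change $(\delta\mu,\delta\Sigma)=(x,-\frac12I)$ on $\mathbb C^n$. It is nonzero for each of the three choices of $\gamma$.

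By Lemma 3.1 and stability at the center,

$$r_h(H,K)=\int\big(V_h-U_h\gamma(H,K)\big)f_{A,B}\,dx$$

is holomorphic on a fixed complex neighborhood of the origin and is bounded there by a power of $1/h$.

*Step 2: a family of rank $k$.* In (4.1), choose

$$s_0=\frac{1-z^2}{h},\qquad s_1=\frac{s_0}{z^2},$$

and restrict to $A=-I+F(Q)$, $B=-I$. Then $e^{hA}=z(I+s_1Q)(I+s_0Q)^{-1}$. Since $z^2s_1=s_0$,

$$G=(1-z^2)(I+s_0Q)^{-1},\qquad G^{-1}(x_l-e^{hA}x_{l-1})=\frac{x_l-zx_{l-1}}{1-z^2}+\frac{Q(x_l-z^{-1}x_{l-1})}{h}.$$

Substituting in (3.2) gives

$$f_{A,B}(x)=\det(I+s_0Q)^k\,f_0(x)\,e^{Z(x)\cdot Q},\tag{4.3}$$

where

$$Z(x)\cdot Q=-\frac1h\sum_{l=1}^k(x_l-zx_{l-1})^*\,Q\,(x_l-z^{-1}x_{l-1}).$$

The matrix $Z(x)$ is a sum of $k$ matrices of rank at most one.

On this family $H=F/2$ and $K=-iF/2$. Thus $\gamma=\gamma_0+S_0(F(Q))$ with $S_0=\frac12(S-iS')$. The vector $v=S_0(I)$ does not depend on $h$. It is nonzero because its real part is $S(I)/2$.

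*Step 3: an exact identity.* Divide $r_h$ by the determinant in (4.3) and apply $\mathcal D$ under the integral. By Lemma 4.2, the term containing $V_h-U_h\gamma_0$ vanishes, and

$$\mathcal D\big[\det(I+s_0Q)^{-k}\,r_h\big]=-\kappa\,M_hv,\tag{4.4}$$

where $M_h$ is evaluated at the center.

We have $s_0,s_1\to2$ and $s_1-s_0=4h^{-1}\sinh^2h\sim4h$, so $\kappa\ge ch^{2k}$. Stability gives $|M_hv|\ge c$.

The coefficients of $\mathcal D$ stay bounded as $h\to0$. So does each Taylor coefficient of $F$ and of $\det(I+s_0Q)^{-k}$. By (4.4) and the chain rule,

$$\max_{|\iota|\le 2k+1}\big|\partial^\iota_{(H,K)}r_h(0)\big|\ge c\,h^{2k}\tag{4.5}$$

for small $h$, where $\iota$ ranges over multi-indices.

*Step 4: from derivatives to values.* By polarization, each derivative in (4.5) is a fixed linear combination of derivatives of the same order along finitely many real directions $y$. Scale these directions so that $ty$ lies well inside the neighborhood of Step 1 for complex $|t|\le1$, and in $\mathcal O$ for real $|t|\le1$. We apply Lemma 4.3 to the components of $g_h(t)=r_h(ty)$.

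For (a), suppose every member has bias $O(h^p)$. Then $r_h=M_h\,err_h=O(h^p)$ at every member. By Lemma 4.3(a), the left side of (4.5) is $O(h^{p'})$ for all $p'<p$. Hence $p\le2k$.

For (b), take $\epsilon_h=\max(\sup_{\mathcal O}|r_h|,\,h^{2k+1})$. Lemma 4.3(b) and (4.5) give $\epsilon_h\ge ch^{2k}/\log^{2k+1}(1/h)$. For small $h$ this exceeds $h^{2k+1}$, so the same bound holds for $\sup_{\mathcal O}|r_h|$. The claim follows from $|r_h|\le\|M_h\|\,|err_h|$. ∎

**Remark 1.** The theorem also holds when the samples carry independent measurement noise with a fixed law. One averages $U_h$ and $V_h$ over the noise, as in Section 3.1.

### 4.3. Two Samples in Dimension Three

For $k=1$, real matrices suffice.

**Theorem 4.4.** Let $k=1$ and $d\ge3$. Theorem 4.1 holds with $\mathcal O$ replaced by the class in which the first three coordinates satisfy (3.1) with $A\in\mathbb R^{3\times3}$ and $\|A+I\|\le\eta$, and the other coordinates are as before.

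*Proof.* Use the entries of $A+I$ as coordinates and complexify them. Lemma 3.1 holds for the real Gaussian density with $B=A^T$, as noted in Appendix A.1. This gives Step 1.

The characteristic function of $(X_0,X_h)$ is

$$\exp\big(-\tfrac14|\xi_0|^2-\tfrac14|\xi_1|^2-\tfrac12\xi_1^Te^{hA}\xi_0\big).$$

Take $\rho=1$, $s_0=0$, $s_1=h$ and $A=-I+F(Q)$, so that $e^{hA}=z(I+hQ)$. The characteristic function is then its value at $Q=0$ multiplied by $e^{Z\cdot Q}$, where $Z=-\frac12zh\,\xi_1\xi_0^T$ has rank at most one.

By Lemma 4.2 and Fourier inversion, the density $f$ satisfies $\mathcal Df=0$ and $\mathcal D[Ff]=\kappa f_0I$, with $\kappa=h^2/6$. This gives (4.4) without the determinant, where $v\ne0$ represents the change $\delta A=I$. The rest of the proof is unchanged. ∎

Thus, for $d\ge3$ and a dictionary containing the coordinate functions, no stable two-point regression has a higher order than the trapezoidal drift estimate of [18].

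## 5. Methods of Maximal Order

In this section and in Section 6.1 we assume the following.

**Assumption S.** The functions $\mu,\sigma,\theta$ are smooth, and they and all their derivatives have polynomial growth. The process is stationary and ergodic with finite moments of all orders. The matrix $\langle\theta,\theta\rangle$ is invertible.

We use the classical $k$-step formula of maximal order [6]. For $0\le l\le k$, put

$$a_l=\frac{\binom kl^2}{\binom{2k}{k}},\qquad b_l=2a_l\sum_{\substack{0\le j\le k\\ j\ne l}}\frac1{l-j},\qquad c_k=\frac{(k!)^4}{(2k)!\,(2k+1)!}.$$

Then $\sum a_l=1$ and $\sum b_l=0$. There is a probability measure $\omega$ on $[0,k]$ such that, for smooth $g$,

$$\sum_l a_lg'(lh)-\frac1h\sum_lb_lg(lh)=c_kh^{2k}\int g^{(2k+1)}(sh)\,d\omega(s).\tag{5.1}$$

Indeed, partial fractions show that the left side is $(k!)^2/\big(h\binom{2k}k\big)$ times the divided difference of $s\mapsto g(sh)$ on the nodes $0,0,1,1,\dots,k,k$. By the Hermite–Genocchi formula [7], a divided difference on $m+1$ nodes is an average of the $m$th derivative, divided by $m!$.

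### 5.1. Drift

As in [18], let $\Theta_l$ have rows $\theta(X_{t_{j+l}})$ and let $D^i_l$ have entries $X^i_{t_{j+l}}-X^i_{t_j}$, for $0\le j<N$. Put $\bar\Theta=\sum_la_l\Theta_l$. With the weights above, the general multistep method of [18] reads

$$\Theta_0^*\bar\Theta\,\tilde\alpha^i=\frac1h\,\Theta_0^*\sum_lb_lD^i_l.\tag{5.2}$$

For $k=1$ this is the trapezoidal method. For $k=2$ it is Simpson's rule, which has order four on the same three samples that the second order forward difference uses.

### 5.2. Diffusion

Applying the same weights to products of increments gives

$$\Theta_0^*\bar\Theta\,\tilde\beta^{i,j}+\frac12\Theta_0^*\sum_la_l\big(D_l^i\odot\Theta_l\tilde\alpha^j+D_l^j\odot\Theta_l\tilde\alpha^i\big)=\frac1{2h}\Theta_0^*\sum_lb_l\,D_l^i\odot D_l^j,\tag{5.3}$$

where $\odot$ is the entrywise product. The drift enters linearly, so (5.2) and (5.3) together form a $k$-step regression for $(\alpha,\beta)$.

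**Theorem 5.1.** Under Assumption S, the regression (5.2) and the joint regression (5.2)–(5.3) have order $2k$. Moreover, as $h\to0$ and $T\to\infty$,

$$\tilde\alpha-\alpha=O_P\big(h^{2k}+T^{-1/2}\big),\qquad \tilde\beta-\beta=O_P\big(h^{2k}+(h/T)^{1/2}\big).$$

So the order in Theorem 4.1 is sharp for $\alpha$ and for $(\alpha,\beta)$. The sampling errors have the same rates as in [18].

*Proof.* Let $L$ act on the second argument of $\varphi(x,y)$, and set

$$e=\frac1h\sum_lb_l\varphi(X_0,X_{lh})-\sum_la_lL\varphi(X_0,X_{lh}).$$

The rows of $V_h-U_h\gamma$ are given by $e$, with $\varphi=\theta^*(x)(y-x)^i$ for the drift and $\varphi=\frac12\theta^*(x)(y-x)^i(y-x)^j$ for the diffusion.

By Itô's formula and Assumption S, $g(t)=\mathbb E(\varphi(X_0,X_t)\mid X_0)$ is a smooth $L^2$-valued function of $t\ge0$. Its derivatives $g^{(m)}(t)=\mathbb E(L^m\varphi(X_0,X_t)\mid X_0)$ are bounded in $L^2$. By (5.1),

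$$\|\mathbb E(e\mid X_0)\|_{L^2}=O(h^{2k}).$$

Increments over a window are $O(\sqrt h)$ in every $L^p$ with $p<\infty$. Hence $M_h$ is block triangular, with diagonal blocks $\langle\theta,\theta\rangle+O(\sqrt h)$ and off-diagonal blocks $O(\sqrt h)$. The second moments of $U_h$ and $V_h$ are $O(1/h)$. This proves stability and order $2k$.

The increment bound also gives $\mathbb E|e|^2=O(1/h)$ for the drift and $\mathbb E|e|^2=O(1)$ for the diffusion. By the Markov property, the time shifts of $e-\mathbb E(e\mid X_0)$ are uncorrelated when they are at least $k$ steps apart. The average of $e$ over $N$ windows therefore has $L^2$ norm $O(h^{2k}+T^{-1/2})$ for the drift and $O(h^{2k}+N^{-1/2})$ for the diffusion.

The diagonal blocks of the empirical matrix differ from $T^{-1}\int_0^T\theta^*\theta(X_t)\,dt$ by $O(\sqrt h)$ in $L^1$. By ergodicity they converge in probability to $\langle\theta,\theta\rangle$. The off-diagonal blocks are $O_P(\sqrt h)$. Solving the triangular system gives both rates. ∎

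## 6. Known Diffusion

Now suppose that $\Sigma$ is known, so that $U_h$ and $V_h$ may depend on it in any way, and only $\alpha$ is estimated.

### 6.1. Gaining One Order

Stationarity gives the moment conditions $\mathbb E\,Lu(X_0)=0$ of Hansen and Scheinkman [10]. We use them to add one condition to (5.1) while keeping the equations linear.

**Theorem 6.1.** Under Assumption S, with $\Sigma$ known, there is a $k$-step regression for $\alpha$ of order $2k+1$.

*Proof.* Put $\Gamma(u,v)=\nabla u\cdot\Sigma\nabla v$. Applying stationarity to $uv$ gives

$$\mathbb E(uLv+vLu)=-2\,\mathbb E\,\Gamma(u,v).\tag{6.1}$$

Fix a dictionary function $\psi$ and a coordinate $i$. Let $\varphi(x,y)=\psi(x)y^i-x^i\psi(y)$ and $g(t)=\mathbb E\varphi(X_0,X_t)$. Then $g''(0)=\mathbb E(\psi L\mu^i-x^iL^2\psi)$.

Apply (6.1) to the pairs $(\psi,\mu^i)$ and $(x^i,L\psi)$. The terms $\mathbb E(\mu^iL\psi)$ cancel, leaving

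$$g''(0)=\mathbb E\,\zeta(X_0),\qquad \zeta=2\Gamma(x^i,L\psi)-2\Gamma(\psi,\mu^i).$$

Since $\Sigma$ is known, $\zeta$ is a known affine function of $\alpha$.

Take the divided difference with a triple node at $0$ and double nodes at $1,\dots,k$. The coefficient of the first derivative is $2(k!)^{-2}\sum_{j=1}^k1/j$ at $0$, and $1/\big(l\,(l!)^2((k-l)!)^2\big)$ at $l\ge1$. These are all positive. Dividing by their sum gives constants $a_l',a'',b_l'$ with $\sum a'_l=1$ and

$$\sum_la_l'g'(lh)+a''hg''(0)-\frac1h\sum_lb_l'g(lh)=O(h^{2k+1}).$$

For each $\psi$ and $i$, set to zero the time average of

$$\sum_la_l'L\varphi(X_0,X_{lh})+a''h\,\zeta(X_0)+L(x^i\psi)(X_0)-\frac1h\sum_lb_l'\varphi(X_0,X_{lh}),$$

with each $\mu^j$ replaced by $\theta\tilde\alpha^j$. These equations are affine in $\tilde\alpha$. At the true coefficients their mean is $O(h^{2k+1})$, because $\mathbb E\,L(x^i\psi)=0$.

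A change $\delta\mu$ in the fitted drift changes the mean by

$$\mathbb E(\psi\,\delta\mu^i-x^i\delta\mu\cdot\nabla\psi)+\mathbb E(\psi\,\delta\mu^i+x^i\delta\mu\cdot\nabla\psi)+O(h)=2\,\mathbb E(\psi\,\delta\mu^i)+O(h).$$

So $M_h$ tends to the block diagonal matrix with blocks $2\langle\theta,\theta\rangle$. The second moments are $O(h^{-2})$, and the regression is stable. ∎

In particular, two samples give third order when $\Sigma$ is known. By Theorem 4.4, this is impossible for $d\ge3$ when it is unknown.

### 6.2. A Barrier Remains

Let $\mathcal O_n^0(\eta)$ consist of the members of $\mathcal O_n(\eta)$ with $A+A^*=-2I$. They all have $\sigma=I$.

**Theorem 6.2.** Let $d\ge8k+2$, with the dictionary as in Section 3.1. For a $k$-step regression for $\alpha$ that is stable at each member of $\mathcal O^0_{4k+1}(\eta)$, conclusions (a) and (b) of Theorem 4.1 hold on this class with $2k$ replaced by $4k$.

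*Proof.* Follow the proof of Theorem 4.1 with $H=0$, $\rho=2k$ and $n=4k+1$. In Step 2, take $s_0=0$, $s_1=h$ and $iK=F(Q)$. Then $v=-iS'(I)$. This is nonzero because $S'(I)$ represents the vector field $x\mapsto ix$.

With $R=I+hQ$, we have $e^{hA}=zR$, $e^{hB}=zR^{-1}$ and $G=(1-z^2)I$. Writing $\lambda=z/(1-z^2)$, formula (3.2) becomes

$$f_{A,B}=f_0\exp\Big(\lambda\sum_{l=1}^k\big[x_l^*(R-I)x_{l-1}+x_{l-1}^*(R^{-1}-I)x_l\big]\Big).$$

For $R$ near $I$, a Gaussian integral removes the inverse:

$$e^{\lambda x_{l-1}^*R^{-1}x_l}=\frac{\det R}{\pi^n}\int_{\mathbb C^n}\exp\big(-y_l^*Ry_l+\sqrt\lambda\,(x_{l-1}^*y_l+y_l^*x_l)\big)\,dy_l .$$

For each fixed $x$, it follows that $(\det R)^{-k}f_{A,B}(x)$ is an integral of exponentials $e^{Z\cdot Q}$ with

$$Z\cdot Q=h\sum_{l=1}^k\big(\lambda x_l^*Qx_{l-1}-y_l^*Qy_l\big).$$

Each such $Z$ has rank at most $2k$. The weight in the integral does not depend on $Q$, has Gaussian decay in $y$, and has total mass $f_0(x)$. Lemma 4.2 gives

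$$\mathcal D\big[(\det R)^{-k}f_{A,B}\big]=0,\qquad \mathcal D\big[(\det R)^{-k}F f_{A,B}\big]=\kappa f_0I,$$

where $\kappa$ is a positive constant times $h^{4k}$. Thus (4.4) holds with $\det R$ in place of $\det(I+s_0Q)$. Steps 3 and 4 now apply with $2k$ replaced by $4k$. ∎

## 7. A Scalar Example

Some condition on the dimension is necessary in Theorem 4.1. Consider

$$dX_t=-aX_t\,dt+\sigma\,dW_t$$

with $a,\sigma>0$ unknown, dictionary $\theta(x)=x$, and $\alpha=-a$. The variables $Y_\pm=X_h\pm X_0$ are independent centered Gaussians, and

$$\tau=\frac{\operatorname{Var}Y_-}{\operatorname{Var}Y_+}=\tanh(ah/2).$$

For odd $m$, with the convention $(-1)!!=1$, take

$$U_h=\frac{Y_+^{2m}}{(2m-1)!!},\qquad V_h=-\frac2h\sum_{\substack{1\le j\le m\\ j\text{ odd}}}\frac{Y_-^{2j}\,Y_+^{2m-2j}}{j\,(2j-1)!!\,(2m-2j-1)!!}.$$

Then $M_h=(\operatorname{Var}Y_+)^m$ has a positive limit, and the second moments are $O(h^{-2})$. The regression is therefore stable. By the series for $\operatorname{artanh}$,

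$$M_h^{-1}\,\mathbb E V_h=-\frac2h\sum_{j\le m,\ j\text{ odd}}\frac{\tau^j}{j}=-a+O(h^{m+1}).$$

Two samples thus give every order for this model. High powers of the samples reveal high powers of the transition coefficient, which is why a count of multistep coefficients cannot prove Theorem 4.1.

## 8. Conclusion

The table summarizes the best order of a stable regression on $k+1$ consecutive samples. It refers to systems satisfying Assumption S, with a dictionary containing the affine functions.

| Estimated | Diffusion | Dimension | Best order |
|---|---|---|---|
| $\alpha$ or $(\alpha,\beta)$, with $k=1$ | unknown | $d\ge3$ | exactly $2$ |
| $\alpha$ or $(\alpha,\beta)$ | unknown | $d\ge4k+2$ | exactly $2k$ |
| $\alpha$ | known | $d\ge8k+2$ | between $2k+1$ and $4k$ |

In the first two rows, the multistep drift framework of [18] already contains a method of the best possible order. A higher order requires a longer window, further knowledge of the system, or an estimator outside the stable linear class.

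We have not determined the exact order for known diffusion, for regressions that estimate $\beta$ alone, or for nonlinear dictionaries in lower dimensions. We also do not know whether the logarithm in Theorem 4.1(b) can be removed.

## Appendix A. Proofs of the Analytic Lemmas

### A.1. Proof of Lemma 3.1

Let $u_0=x_0$ and $u_l=(x_l-zx_{l-1})/\sqrt{1-z^2}$ for $1\le l\le k$. Under $f_0$, the vector $u$ is a standard complex Gaussian. Each $x_l$ is a combination of the $u_j$ whose squared coefficients sum to one, so $|x_l|\le|u|$.

Let $\varepsilon=\max(\|A+I\|,\|B+I\|)$ be small. Uniformly for $0<h\le1$, both $e^{hA}$ and $e^{hB}$ equal $z(I+O(h\varepsilon))$, and $h/(1-z^2)$ is bounded. Therefore

$$G=(1-z^2)\big(I+O(\varepsilon)\big),\qquad x_l-e^{hA}x_{l-1}=\sqrt{1-z^2}\,\big(u_l+O(\varepsilon|u|)\big).$$

The row vector $x_l^*-x_{l-1}^*e^{hB}$ satisfies the corresponding estimate. The exponent in (3.2) is thus $-|u|^2+O(\varepsilon|u|^2)$. For $\varepsilon$ below some $\varepsilon_0$ independent of $h$,

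$$|f_{A,B}|\le Cf_0\,e^{|u|^2/4}.$$

Since $\int e^{|u|^2/2}f_0\,dx=2^{n(k+1)}$, the Cauchy–Schwarz inequality gives the stated bound and an integrable majorant. Holomorphy and differentiation under the integral follow from Cauchy's formula.

For the real Gaussian density in Theorem 4.4, the exponent has the same form with $B=A^T$, and the powers of $\pi$ and $\det G$ are halved. The same proof applies. ∎

### A.2. Proof of Lemma 4.3

This is a standard use of harmonic measure; see [14]. Let $u$ be continuous and subharmonic near the closed unit disc, with $0\le u\le\Lambda$ on the disc. For nonreal $t$, let $\omega_t$ be the harmonic measure at $t$ of the upper or lower half disc containing it. For real $t$, let $\omega_t$ be the point mass at $t$.

The mass that $\omega_t$ gives to the semicircle is $\frac2\pi\big|\arg\frac{1+t}{1-t}\big|$, which is at most $2|t|$ for $|t|\le\frac12$. Hence

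$$u(t)\le\int_{[-1,1]}u\,d\omega_t+2\Lambda|t|\qquad(|t|\le\tfrac12).\tag{A.1}$$

(a) Take $u_h=\log^+(h^{-p}|g_h|)/\log(1/h)$ and $\Lambda=p+q$. Along any sequence $h\to0$, we have $u_h\to0$ pointwise on $[-1,1]$. Dominated convergence in (A.1) gives $\limsup u_h(t)\le2\Lambda|t|$.

Fix $0<\delta\le\frac12$. By the Poisson inequality, $\sup_{|t|\le\delta/2}u_h$ is at most three times the mean of $u_h$ over $|t|=\delta$. The reverse Fatou lemma bounds its upper limit by $6\Lambda\delta$. So for small $h$,

$$|g_h(t)|\le h^{p-7\Lambda\delta}\qquad(|t|\le\delta/2).$$

Cauchy's estimate proves (a), since $\delta$ is arbitrary.

(b) Take $u=\log^+(|g_h|/\epsilon_h)$ and $\Lambda=(q+s)\log(1/h)$. Then $u=0$ on $[-1,1]$. By (A.1), for small $h$,

$$|g_h(t)|\le e^{2(q+s)}\epsilon_h\qquad\big(|t|\le1/\log(1/h)\big).$$

Cauchy's estimate on this disc proves (b). ∎
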